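\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dnf}{\mathrm{DNF}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\sys}{\mathrm{SYS}}
\newcommand{\xor}{\mathrm{XOR}}
\newcommand{\enc}{\mathrm{Enc}}
\newcommand{\cl}{\mathcal L}
\newcommand{\cm}{\mathcal M}
\newcommand{\ct}{\mathcal T}
\newcommand{\cu}{\mathcal U}
\newcommand{\cy}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Random 3-SAT and the hardness of learning DNFs with $\omega(1)$ terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

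\begin{abstract}
Daniely and Shalev-Shwartz proved that DNFs with $\omega(\log n)$ terms are hard to learn, provided that for every $d$ there is a $K$ for which random $K$-SAT with $n^d$ constraints is hard to refute. We prove hardness for $\omega(1)$ terms, which is optimal, provided that polynomial-size circuits cannot refute random $3$-SAT with $n^{1+\epsilon}$ constraints. For $\omega(\log n)$ terms, it suffices to assume this for any single $K$ in place of $3$. We also reach $\omega(1)$ terms by a uniform reduction, from random $K$-SAT with $n^{(K-1)/2+\epsilon}$ constraints.
\end{abstract}

\section{Introduction}
A PAC learner \cite{Val84} for a class of Boolean functions on $\{\pm1\}^n$ sees points drawn from an unknown distribution and labeled by an unknown member of the class. It has to predict the labels of new points, and its predictor need not belong to the class. Because of this freedom, the known lower bounds rest on average-case or cryptographic assumptions. Such a bound can be improved by making the class smaller or by assuming less.

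DNF formulas with a constant number of terms are efficiently learnable \cite{Val84}. Daniely and Shalev-Shwartz \cite{DS16} showed that $\omega(\log n)$ terms are hard, assuming that random $K$-SAT formulas are hard to refute at arbitrarily large polynomial densities. Daniely and Vardi \cite{DV21} later reached $\omega(1)$ terms, by assuming the existence of local pseudorandom generators instead. To our knowledge, no bound below $\omega(\log n)$ has been derived from the hardness of refuting random SAT. Tiegel \cite{Tie24} points out this gap even for the richer class of intersections of halfspaces. We prove the following.
\begin{enumerate}
\item DNFs with $\omega(1)$ terms are hard to learn, unless circuits can refute random $3$-SAT with $n^{1+\epsilon}$ constraints for every $\epsilon>0$.
\item DNFs with $\omega(\log n)$ terms are hard to learn, unless circuits can refute random $K$-SAT with $n^{1+\epsilon}$ constraints for every $K$ and every $\epsilon>0$.
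\item DNFs with $\omega(1)$ terms are hard to learn under the assumption of \cite{DS16} itself, if its exponent exceeds $(K-1)/2$.
\end{enumerate}
The first two reductions are non-uniform, while the third, like that of \cite{DS16}, is uniform. We do not obtain $\omega(1)$ terms from the assumption of \cite{DS16} when its exponent grows arbitrarily slowly.

\subsection{The random $K$-SAT assumptions}
To \emph{refute} random $K$-SAT formulas is to certify that almost all of them are unsatisfiable, while never certifying a satisfiable one. Precise definitions are in section \ref{sec:csp}. The task becomes easier when constraints are added, so it is weaker to assume hardness with fewer constraints.

The assumption of \cite{DS16} is that, for some $f(K)\to\infty$, no efficient algorithm refutes random $K$-SAT with $n^{f(K)}$ constraints. We work with a single $K$ and a barely superlinear number of constraints.

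\begin{assumption}\label{as:3}
For some $\epsilon>0$, polynomial-size circuits cannot refute random $3$-SAT formulas with $n^{1+\epsilon}$ constraints.
\end{assumption}

\begin{assumption}\label{as:K}
For some $K$ and some $\epsilon>0$, polynomial-size circuits cannot refute random $K$-SAT formulas with $n^{1+\epsilon}$ constraints.
\end{assumption}

Assumption \ref{as:K} follows from assumption \ref{as:3}. It also follows from the circuit version of the assumption of \cite{DS16}. Assumption \ref{as:3} is Feige's hypothesis \cite{Fei02} for circuits, with $n^{1+\epsilon}$ constraints in place of $Cn$. A variant of Feige's hypothesis at such densities was used in \cite{DLS13}.

{\bf Algorithms.} The best efficient refutation algorithms need about $n^{1.5}$ constraints for $K=3$ \cite{FO07}, and about $n^{K/2}$ in general \cite{AOW15}.

{\bf Lower bounds.} With $n^{K/2-\epsilon}$ constraints, random formulas have neither short resolution refutations nor low-degree Lasserre refutations (see \cite{Sch08} and the discussion in \cite{DS16}). These bounds concern the existence of refutations, so they apply to circuits and algorithms alike.

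\subsection{Results}
{\bf Learning DNFs.} Let $\dnf^{q(n)}$ be the class of functions on $\{\pm1\}^n$ that are disjunctions of at most $q(n)$ \emph{terms}, a term being a conjunction of literals.

\begin{theorem}\label{thm:main}
Under assumption \ref{as:3}, $\dnf^{q(n)}$ is not efficiently learnable for any $q(n)=\omega(1)$.
\end{theorem}

The next theorem has the conclusion of the main theorem of \cite{DS16}. There, a learner yields refutations with $n^d$ constraints, where $d$ depends on the learner. Here it yields refutations with $n^{1+\epsilon}$ constraints.

\begin{theorem}\label{thm:K}
Under assumption \ref{as:K}, $\dnf^{q(n)}$ is not efficiently learnable for any $q(n)=\omega(\log n)$.
\end{theorem}

At higher densities we can dispense with circuits.

\begin{theorem}\label{thm:unif}
Suppose that for infinitely many odd $K$ there is $\epsilon>0$ such that no efficient randomized algorithm refutes random $K$-SAT with $n^{(K-1)/2+\epsilon}$ constraints. Then $\dnf^{q(n)}$ is not efficiently learnable for any $q(n)=\omega(1)$.
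\end{theorem}

For example, the assumption of \cite{DS16} with $f(K)=\frac K2-\frac14$ suffices. This exponent is within the range of the lower bounds quoted above.

\medskip\noindent
{\bf Additional results.} We derive theorem \ref{thm:main} from a statement about equations of the form $P(\psi_{i_1},\ldots,\psi_{i_K})=b$, for an arbitrary predicate $P$.

\begin{theorem}\label{thm:sys}
Let $P:\{\pm1\}^K\to\{\pm1\}$ and $\epsilon,\delta>0$. Suppose that polynomial-size circuits cannot certify, for a random system of $n^{1+\epsilon}$ $P$-equations, that every assignment violates more than an $n^{-\delta}$ fraction of them. Then for every $a$ there is a constant $q$ such that no efficient algorithm learns $\dnf^q$ from $n^a$ examples.
\end{theorem}

By contrast, $O(qn)$ examples suffice when time is unlimited. The hypothesis of theorem \ref{thm:sys} follows from assumption \ref{as:3} (section \ref{sec:xor}). Since a refuter is also a distinguisher, it follows as well from the circuit version of the assumption of \cite{DV21}, even for a single stretch $n^{1+\epsilon}$. Likewise, it follows from the circuit version of decisional sparse LPN with $n^{1+\epsilon}$ samples and inverse-polynomial noise.

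The complement of a $q$-term DNF is an intersection of $q$ halfspaces. This gives the following.

\begin{corollary}
Under the hypothesis of any of theorems \ref{thm:main}, \ref{thm:unif} and \ref{thm:sys}, intersections of $\omega(1)$ halfspaces over $\{\pm1\}^n$ are not efficiently learnable.
\end{corollary}

The other lower bounds of \cite{DS16}, for automata and for agnostic learning of conjunctions, halfspaces and parities, are obtained there by reductions from DNFs. By theorem \ref{thm:K}, they all hold under assumption \ref{as:K}.

\subsection{Related work}
Applebaum, Barak and Wigderson \cite{ABW10} proved hardness of learning juntas, and hence DNFs, from a combination of two planted assumptions. Apart from \cite{DS16,DV21}, the work closest to ours is that of Applebaum, Bui, Couteau and Melissaris \cite{ABCM25}. They turn noisy local generators into local generators with structured seeds by compressing the noise, and deduce hardness of learning DNFs from sparse LPN. Both \cite{DV21} and \cite{ABCM25} start from an explicit planted distribution, which a refutation assumption does not provide.

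Vardi \cite{Var26} recently proved hardness of learning juntas and decision trees from subexponential LWE. His results are incomparable with ours: the resulting DNFs are narrow, but have more than polylogarithmically many terms. Tiegel \cite{Tie24} rules out learning intersections of $\omega(\log\log n)$ halfspaces under exponential lattice assumptions. The general relation between learning and refutation is studied in \cite{DLS14,Vad17}.

Our proofs use several known ideas.
\begin{itemize}
\item Hardness of learning a decryption function goes back to Kearns and Valiant \cite{KV94}.
\item The passage from SAT to XOR is Feige's XOR principle \cite{Fei02}, used with polynomially small error in \cite{FKO06}. The spectral certificates for larger $K$ are as in \cite{AOW15}.
\item Lemma \ref{lem:core} follows the minimax proof of the hard-core lemma \cite{Imp95}. Santhanam \cite{San20} already showed that Feige's hypothesis gives a distribution on satisfiable formulas that is pseudorandom with constant error.
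\item Reducing leakage by secret sharing is a product argument in the spirit of \cite{MPR07}, and our composition has the tree shape of \cite{GGM86}.
\item The encoding in lemma \ref{lem:dnf} is adapted from \cite{DS16,DV21}, and the random decoy constraints from \cite{DS16}.
\end{itemize}
What we add is a way to turn low-density refutation hardness into a locally decodable cipher that can be composed with itself.

\section{Preliminaries}
Bits are written as $\pm1$, with $+1$ meaning true, and $\one$ is the all-ones string. Numbers of constraints are rounded up. All claims are for sufficiently large $n$.

\subsection{PAC learning}
An algorithm $\cl$ \emph{learns} a class on $N$ variables if the following holds for all large $N$, every distribution on $\{\pm1\}^N$ and every target in the class. Given independent labeled examples, $\cl$ outputs, with probability at least $0.9$, a hypothesis of error at most $0.1$. Fixing these two constants only strengthens our results. The algorithm is \emph{efficient} if it runs in time $\poly(N)$ and its hypothesis can be evaluated in time $\poly(N)$. In that case it uses at most $N^a$ examples, for some integer $a$.

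A \emph{sample} is a sequence $(x_1,z_1),\ldots,(x_\ell,z_\ell)$ in $\{\pm1\}^N\times\{\pm1\}$. It is \emph{realizable} if some function in the class maps every $x_i$ to $z_i$.

\subsection{Random constraint satisfaction problems}\label{sec:csp}
A \emph{$K$-SAT constraint} is a tuple $[(\alpha_1,i_1),\ldots,(\alpha_K,i_K)]$ of signs $\alpha_j$ and distinct indices $i_j\in[n]$. An assignment $\psi\in\{\pm1\}^n$ satisfies it if $\alpha_j\psi_{i_j}=1$ for some $j$. A \emph{formula} is a sequence of constraints.

For $P:\{\pm1\}^K\to\{\pm1\}$, a \emph{$P$-equation} is a pair $(S,b)$, where $S$ is a $K$-tuple of distinct indices and $b\in\{\pm1\}$. It is satisfied if $P(\psi_S)=b$. A \emph{system} is a sequence of equations. It is \emph{$\eta$-satisfiable} if some assignment violates at most an $\eta$ fraction of them. We write $\xor_K$ for the product of $K$ bits.

A \emph{refutation problem} is given by sets $Y_n\subseteq\Omega_n$. A \emph{random} instance is one drawn from the uniform distribution $\cu_n$ on $\Omega_n$. We consider two problems.
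\begin{itemize}
\item In $\sat_K(m)$, $\Omega_n$ consists of the formulas with $m$ constraints, and $Y_n$ of the satisfiable ones.
\item In $\sys_P(m,\eta)$, $\Omega_n$ consists of the systems of $m$ $P$-equations, and $Y_n$ of the $\eta$-satisfiable ones.
\end{itemize}
A \emph{$p$-refuter} is a circuit that outputs ``random'' on no member of $Y_n$, and on at least a $p$ fraction of $\Omega_n$. The problem is \emph{easy for circuits} if it has polynomial-size $(1-o(1))$-refuters for all large $n$, and \emph{hard for circuits} otherwise. This is the meaning of assumptions \ref{as:3} and \ref{as:K}. The hypothesis of theorem \ref{thm:sys} is that $\sys_P(n^{1+\epsilon},n^{-\delta})$ is hard for circuits.

In theorem \ref{thm:unif} we use the definition of \cite{DS16}. A refutation algorithm must output ``satisfiable'' with probability at least $\frac34$ on each member of $Y_n$, and ``random'' with probability at least $\frac34$ on a $1-o(1)$ fraction of $\Omega_n$.

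Hardness of $\sat_K(m)$ is preserved when $m$ decreases, since a refuter can ignore constraints. We may therefore take the $\epsilon$ in our SAT assumptions to be rational.

\subsection{The methodology}
As in \cite{DLS14,DS16}, we use a learner to tell realizable samples from randomly labeled ones.

\begin{lemma}\label{lem:test}
Suppose that $\cl$ efficiently learns a class on $N$ variables from $N^a$ examples. Then there is a randomized polynomial-time test $\ct$ on samples of length $\ell\ge2N^a$ such that:
\begin{enumerate}
\item every realizable sample is accepted with probability at least $0.8$;
\item for any fixed $x_1,\ldots,x_\ell$ and uniformly random labels, the acceptance probability is at most $e^{-0.09\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $N^a$ independent uniform indices in $[\ell]$ and run $\cl$ on the corresponding examples. Accept if its hypothesis errs on at most $\ell/10$ points of the sample. Reject if $\cl$ or its hypothesis exceeds its resource bounds. The first claim is the guarantee of $\cl$, with room to spare for drawing the indices from fair coins.

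For the second claim, condition on the coins, on the drawn indices and on their labels. This fixes the hypothesis. Each of the $\ell'\ge\ell/2$ remaining labels is mispredicted independently with probability $\frac12$. Acceptance requires at most $\ell'/5$ of these mistakes. By Hoeffding's bound, this has probability at most $\exp(-2(0.3)^2\ell')$.
\end{proof}

The points of our samples will describe local functions of a hidden string. A \emph{$w$-decoder on $\kappa$ bits} consists of addresses $i_1,\ldots,i_w\in[\kappa]$, not necessarily distinct, and a table $\tau:\{\pm1\}^w\to\{-1,0,1\}$. Its value on a \emph{key} $u\in\{\pm1\}^\kappa$ is $D(u)=\tau(u_{i_1},\ldots,u_{i_w})$. The value $0$ stands for an erasure.

\begin{lemma}\label{lem:dnf}
Fix $w$. There is a polynomial-time map $g$ from $R$-tuples of $w$-decoders on $\kappa$ bits to $\{\pm1\}^{R(w\kappa+2^w)}$ with the following property. For all keys $u^1,\ldots,u^R$ there is a DNF $h$ with $R2^w$ terms such that, for all $D^1,\ldots,D^R$,
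\[
h(g(D^1,\ldots,D^R))=1\iff D^\rho(u^\rho)=1\text{ for some }\rho .
\]
\end{lemma}
\begin{proof}
First let $R=1$. For $j\in[w]$ and $i\in[\kappa]$, the vector $g(D)$ has a coordinate $x_{j,i}$ that is false exactly when $i_j=i$. For $c\in\{\pm1\}^w$, it has a coordinate $y_c$ that is true exactly when $\tau(c)=1$. Put
\[
h=\bigvee_{c\in\{\pm1\}^w}\Big(y_c\wedge\bigwedge_{(j,i):\,u_i\ne c_j}x_{j,i}\Big).
\]
The term of $c$ holds on $g(D)$ exactly when $\tau(c)=1$ and $u_{i_j}=c_j$ for all $j$. This proves the claim for $R=1$. In general, use $R$ disjoint sets of coordinates and take the disjunction of the $R$ formulas.
\end{proof}

The last tool produces a hard distribution from a hard refutation problem. We prove it in section \ref{sec:core}.

\begin{lemma}\label{lem:core}
Let $\emptyset\ne Y_n\subseteq\Omega_n\subseteq\{\pm1\}^{\poly(n)}$ and $p=p(n)\in(0,1)$. Suppose that no polynomial-size circuit family is a $p$-refuter for all large $n$. Then there are an infinite set $\Lambda\subseteq\mathbb N$ and, for $n\in\Lambda$, distributions $\cy_n$ on $Y_n$ and $\cm_n$ on $\Omega_n$ such that:
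\begin{enumerate}
\item $\|\cm_n-\cu_n\|_1\le2p$;
\item every polynomial-size circuit family distinguishes $\cy_n$ from $\cm_n$ with advantage at most $n^{-\omega(1)}$ along $\Lambda$.
\end{enumerate}
\end{lemma}

\section{Proof of theorems \ref{thm:main}, \ref{thm:K} and \ref{thm:sys}}
\subsection{An overview}
In the reduction of \cite{DS16}, each positive example uses up its own constraints, so the formula must be larger than the learner's sample. Each negative example is a guess, which $q$ terms make correct with probability $1-2^{-\Theta(q)}$, so $q$ must be at least logarithmic. We deal with these two costs separately.

\subsubsection*{Hard formulas as ciphers}
We regard an assignment as a key, and let a few constraints hide one bit of a message. The bit can usually be recovered by reading a constant number of key bits. If the instance were truly random, the message would be perfectly hidden. Lemma \ref{lem:core} supplies instances that have keys and look almost random. Splitting the message into a constant number of shares then pushes the leakage below any prescribed inverse polynomial.

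\subsubsection*{Getting more examples than constraints}
The resulting cipher hides about $n^{1+\gamma}$ bits under a key of $O(n)$ bits, for a small $\gamma>0$. To hide a longer message, we cut it into blocks, encrypt each block under its own key, and encrypt the keys recursively. A constant number of levels reaches any polynomial length, and decoding stays local. The keys cannot necessarily be found efficiently. The security proof hardwires them, which is why we need hardness for circuits.

\subsubsection*{Removing the logarithm}
For general $K$, a bit is erased with constant probability, and $O(\log n)$ repetitions are needed. For $K=3$ one can certify that a satisfying assignment makes an odd number of literals true in all but an $n^{-\Omega(1)}$ fraction of the constraints. Decoding then fails with probability $n^{-\Omega(1)}$, and a constant number of repetitions is enough.

\subsection{From $\sat_K$ to $\sys_{\xor_K}$}\label{sec:xor}
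For a formula $J$, let $J^\oplus$ be the system that replaces each constraint $[(\alpha_j,i_j)]_{j\le K}$ by the equation $\prod_j\psi_{i_j}=\prod_j\alpha_j$. If $J$ is random then so is $J^\oplus$.

\begin{lemma}\label{lem:xor}
Let $K=2d+1\ge3$, let $\epsilon>0$ be rational, and let $m=\lceil n^{d+\epsilon}\rceil$. There is a polynomial-time check that a random formula with $m$ constraints passes with probability $1-o(1)$, and that has the following property. If $J$ passes and $\psi$ satisfies $J$, then $\psi$ violates at most an $n^{-\epsilon/4}$ fraction of $J^\oplus$.
\end{lemma}

We use the matrix Bernstein inequality.

\begin{theorem}[{\cite[Theorem 1.6]{Tro12}}]\label{thm:bern}
Let $X_1,\ldots,X_m$ be independent real $n_1\times n_2$ matrices with $\E X_c=0$ and spectral norm $\|X_c\|\le1$. Let $\sigma^2=\max\{\|\sum_c\E X_cX_c^\top\|,\|\sum_c\E X_c^\top X_c\|\}$. Then for every $s\ge0$,
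\[
\Pr\Big(\Big\|\sum_cX_c\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2/2}{\sigma^2+s/3}\Big).
\]
\end{theorem}

\begin{proof}[Proof of lemma \ref{lem:xor}]
For $I\subseteq[K]$, let $\beta_I(\psi)$ be the average of $\prod_{j\in I}\alpha_j\psi_{i_j}$ over the constraints of $J$.

For each nonempty $I\ne[K]$, fix a partition $I=I_1\cup I_2$ with $|I_1|,|I_2|\le d$, where one part may be empty. Put $n_1=n^{|I_1|}$ and $n_2=n^{|I_2|}$. To the $c$-th constraint associate the $n_1\times n_2$ matrix $X_c$ whose only nonzero entry is $\prod_{j\in I}\alpha_j$, in row $(i_j)_{j\in I_1}$ and column $(i_j)_{j\in I_2}$. Let $A_I=\sum_cX_c$. Then $m\beta_I(\psi)=(\psi^{\otimes|I_1|})^\top A_I\,\psi^{\otimes|I_2|}$, and so
\[
|\beta_I(\psi)|\le\frac{\sqrt{n_1n_2}}{m}\|A_I\|\qquad\text{for every }\psi .
\]
Set $s_I=n^{-\epsilon/3}m/\sqrt{n_1n_2}$, and note that $s_I\ge n^{2\epsilon/3}$. The check is that $\|A_I\|\le\lceil s_I\rceil$ for all these $I$. It takes polynomial time, as it asks whether certain integer matrices are positive semidefinite.

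Suppose that $J$ is random. The $X_c$ are independent, with mean zero and norm one. The matrix $\E X_cX_c^\top$ is diagonal, and its entries are the probabilities of the rows, which are at most $2/n_1$. The same holds for columns, with $2/n_2$. Hence $\sigma^2\le2m/\min(n_1,n_2)$, and
\[
\frac{s_I^2}{\sigma^2}\ge\frac{n^{-2\epsilon/3}m}{2\max(n_1,n_2)}\ge\frac{n^{\epsilon/3}}2 .
\]
By theorem \ref{thm:bern} and a union bound over $I$, the check fails with probability $o(1)$.

Suppose now that $J$ passes and that $\psi$ satisfies it. Then $|\beta_I(\psi)|\le2n^{-\epsilon/3}$ for all nonempty $I\ne[K]$. Also, $\prod_j(1-\alpha_j\psi_{i_j})=0$ for every constraint. Expand this product and average over the constraints. As $K$ is odd, we get
\[
0=1+\sum_{\emptyset\ne I\ne[K]}(-1)^{|I|}\beta_I(\psi)-\beta_{[K]}(\psi).
\]
The violated fraction of $J^\oplus$ is therefore $\frac12(1-\beta_{[K]}(\psi))\le2^Kn^{-\epsilon/3}\le n^{-\epsilon/4}$.
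\end{proof}

\begin{corollary}\label{cor:xor}
Assumption \ref{as:3} implies that $\sys_{\xor_3}(n^{1+\epsilon},n^{-\epsilon/4})$ is hard for circuits, for some $\epsilon>0$.
\end{corollary}
\begin{proof}
Take a rational $\epsilon$ as in the assumption, and suppose that this problem has polynomial-size $(1-o(1))$-refuters. Given a $3$-SAT formula $J$, output ``random'' if $J$ passes the check and the refuter outputs ``random'' on $J^\oplus$. By lemma \ref{lem:xor}, this never happens for a satisfiable $J$, and it happens with probability $1-o(1)$ for a random $J$. This contradicts the assumption.
\end{proof}

\subsection{From hard refutation problems to local ciphers}
In the following definition $n$ ranges over an infinite set $\Lambda$, and asymptotics are along $\Lambda$.

\begin{definition}
Let $\kappa,\ell\le\poly(n)$ and let $w$ be a constant. A \emph{cipher} with key length $\kappa$, message length $\ell$ and locality $w$ assigns to each message $z\in\{\pm1\}^\ell$ a distribution on pairs $(u,D)$. Here $u\in\{\pm1\}^\kappa$ is the key, and the \emph{ciphertext} $D=(D_1,\ldots,D_\ell)$ is a sequence of $w$-decoders on $\kappa$ bits.
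\begin{itemize}
\item It has \emph{error} $\eta$ if $\Pr(D_i(u)\ne z_i)\le\eta$ for all $z$ and $i$.
\item It is \emph{safe} if $D_i(u)\in\{z_i,0\}$ always.
\item It has \emph{leakage} $\lambda$ if, for any two sequences of messages $(z^{(n)})$ and $(z'^{(n)})$, every polynomial-size circuit family distinguishes their ciphertexts with advantage at most $\lambda+n^{-\omega(1)}$.
\end{itemize}
\end{definition}

Encryption is not required to be efficient. Since the distinguishers are circuits, any polynomially long random data that is independent of their input can be fixed to its best value and hardwired. In particular, the \emph{hybrid argument} applies: if $T\le\poly(n)$ messages are encrypted independently, then replacing them by $T$ other messages changes the acceptance probability of a polynomial-size circuit by at most $T\lambda+n^{-\omega(1)}$. To see this, replace the messages one at a time, choose for each $n$ the step with the largest change, and hardwire the other $T-1$ ciphertexts.

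From here on we treat two cases together.
\begin{description}
\item[Case I.] $\sys_P(n^{1+\epsilon},n^{-\delta})$ is hard for circuits, where $P$ has arity $K$. Put $\gamma=\min(\epsilon,\delta)/5$.
\item[Case II.] $\sat_K(n^{1+\epsilon})$ is hard for circuits. Put $\gamma=\epsilon/5$.
\end{description}
In both cases let $\Delta=\lceil n^\gamma\rceil$.

\begin{lemma}\label{lem:base}
For all constant integers $k,r\ge1$ there is, on some infinite set $\Lambda$, a cipher with key length $\kappa=kn$, message length $\Delta\kappa$ and leakage $(2n^{-\gamma})^k$. In case I it has locality $kK$ and error $kn^{-\gamma}$. In case II it is safe, and has locality $rkK$ and error $k(1-2^{-K})^r$.
\end{lemma}
\begin{proof}
\emph{Step 1: even weak refuters do not exist.} Let
\[
m=\lceil n^{1+\epsilon}\rceil,\qquad B=\lceil n^{2\gamma}\rceil,\qquad m_0=\lfloor m/B\rfloor,\qquad p=n^{-\gamma}.
\]
Then $m_0\ge m/(4n^{2\gamma})\ge n^{1+2\gamma}$. Consider the problem $\sys_P(m_0,n^{-\gamma})$ in case I, and $\sat_K(m_0)$ in case II. Suppose that it has polynomial-size $p$-refuters for all large $n$.

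Given an instance with $m$ constraints or equations, take $B$ disjoint blocks of size $m_0$, and output ``random'' if some block is refuted. A random instance is refuted with probability at least $1-(1-p)^B=1-o(1)$. In case II, every block of a satisfiable formula is satisfiable. In case I, an assignment that violates at most $n^{-\delta}m$ equations violates at most a $4n^{2\gamma-\delta}\le n^{-\gamma}$ fraction of each block. So we have a $(1-o(1))$-refuter for the original problem, contrary to its hardness.

Lemma \ref{lem:core} therefore applies to the problem of size $m_0$, and gives $\Lambda$, $\cy_n$ and $\cm_n$. For each $J\in Y_n$ fix an assignment $\psi(J)$ that witnesses its membership in $Y_n$.

\emph{Step 2: hiding a string in one instance.} We define a randomized map $\enc(J,y)$, which takes $J\in\Omega_n$ and $y\in\{\pm1\}^{\Delta\kappa}$ to a sequence of $\Delta\kappa$ decoders on $n$ bits. The instance is long enough for this, because $r\Delta\kappa=O(n^{1+\gamma})$ is less than $m_0$.

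In case I, shuffle the equations uniformly, let $(S_i,b_i)$ be the $i$-th one, and put
\[
D_i(u)=y_ib_iP(u_{S_i}).
\]
If $J\in Y_n$, then $D_i(\psi(J))\ne y_i$ exactly when $\psi(J)$ violates this equation. That happens with probability at most $n^{-\gamma}$.

In case II, let $F$ be the $i$-th group of $r$ consecutive constraints of $J$. Obtain $F'$ from $F$ by replacing all $rK$ signs with fresh uniform signs. Set $(F^+,F^-)=(F,F')$ if $y_i=1$, and $(F^+,F^-)=(F',F)$ otherwise. Put
\[
D_i(u)=1[u\text{ satisfies }F^+]-1[u\text{ satisfies }F^-].
\]
The addresses are the $rK$ indices of $F$ in order, and the table is determined by the signs of $F^+$ and $F^-$. If $J\in Y_n$, then $\psi(J)$ satisfies $F$, and so $D_i(\psi(J))\in\{y_i,0\}$. The value is $0$ exactly when $\psi(J)$ satisfies $F'$, which has probability $(1-2^{-K})^r$.

In both cases, when $J\sim\cu_n$, the law of $\enc(J,y)$ is a distribution $\nu$ that does not depend on $y$. Indeed, given the addresses, the bits $y_ib_i$ in case I and the signs of all the $F^\pm$ in case II are independent and uniform.

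\emph{Step 3: the cipher.} To encrypt $z$, choose \emph{shares} $y^1,\ldots,y^k$ uniformly, subject to their coordinatewise product being $z$. Draw $J^1,\ldots,J^k\sim\cy_n$ independently, and let $D^j=\enc(J^j,y^j)$ with independent coins. The key is $(\psi(J^1),\ldots,\psi(J^k))$, and the $i$-th decoder is
\[
D_i(u^1,\ldots,u^k)=\prod_{j=1}^kD_i^j(u^j).
\]
The claims about locality, error and safety follow from step 2 and a union bound.

\emph{Step 4: leakage.} Once the shares and the coins are fixed, a polynomial-size circuit computes the ciphertext from $J^1,\ldots,J^k$. We may thus draw the $J^j$ from $\cm_n$ instead of $\cy_n$, one at a time, at a total cost of $n^{-\omega(1)}$ in acceptance probability.

Let $\nu+\xi_y$ be the law of $\enc(J,y)$ for $J\sim\cm_n$. The signed measure $\xi_y$ satisfies $\|\xi_y\|_1\le\|\cm_n-\cu_n\|_1\le2p$. The law of $(D^1,\ldots,D^k)$ is now
\[
\E_{y^1,\ldots,y^k}\ \bigotimes_{j=1}^k(\nu+\xi_{y^j}).
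\]
Expand the product into $2^k$ summands. A summand with at least one factor $\nu$ involves at most $k-1$ shares. These are independent and uniform whatever $z$ is, so its expectation does not depend on $z$. The one remaining summand has $\ell_1$ norm at most $(2p)^k$. Hence the laws for any two messages are at total variation distance at most $(2p)^k$.
\end{proof}

\subsection{From short messages to long messages}
\begin{lemma}\label{lem:comp}
Suppose that there is a cipher with key length $\kappa$, message length $\Delta\kappa$, locality $w$, error $\eta$ and leakage $\lambda$. Then for every constant $t\ge1$ there is a cipher, on the same set $\Lambda$, with key length $\kappa$, message length $\Delta^t\kappa$, locality $w^t$, error $tw^{t-1}\eta$ and leakage $(3\Delta)^t\lambda$. It is safe if the given cipher is safe.
\end{lemma}
\begin{proof}
The case $t=1$ is the hypothesis. Suppose that we have the cipher for $t$, with error $\eta_t=tw^{t-1}\eta$ and leakage $\lambda_t=(3\Delta)^t\lambda$.

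Cut a message $z$ of length $\Delta^{t+1}\kappa$ into $\Delta^t$ blocks, and encrypt them independently with the given cipher. Let $v\in\{\pm1\}^{\Delta^t\kappa}$ be the concatenation of the keys. Let $D$ be the concatenation of the ciphertexts, with the addresses shifted so that they point into $v$. Using fresh randomness, encrypt $v$ with the cipher for $t$, and obtain $(u,E)$.

The new key is $u$. If $D_i$ has addresses $a_1,\ldots,a_w$ and table $\tau$, then the new $i$-th decoder evaluates $E_{a_1}(u),\ldots,E_{a_w}(u)$. It outputs $0$ if one of these values is $0$, and otherwise applies $\tau$ to them. This is a $w^{t+1}$-decoder, and the new ciphertext is computable from $(D,E)$ in polynomial time.

The new decoder is correct whenever $D_i(v)=z_i$ and $E_{a_j}(u)=v_{a_j}$ for all $j$. Conditioned on $(v,D)$, each of the last $w$ equalities fails with probability at most $\eta_t$. The error is thus at most $\eta+w\eta_t\le(t+1)w^t\eta$. If both ciphers are safe, the output is either $0$ or $D_i(v)\in\{z_i,0\}$, so the new cipher is safe.

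For the leakage, let $(v,D)$ and $(v',D')$ be generated from messages $z$ and $z'$. Write $E[x]$ for a fresh ciphertext of $x$ under the cipher for $t$, and consider
\[
(D,E[v]),\qquad(D,E[\one]),\qquad(D',E[\one]),\qquad(D',E[v']).
\]
To compare the first two distributions, fix the value of $(v,D)$ that maximizes the advantage, and hardwire $D$. This bounds the advantage by $\lambda_t+n^{-\omega(1)}$. The last two are compared in the same way. In the middle two, $E[\one]$ is independent of the first component and can be hardwired. The hybrid argument then gives the bound $\Delta^t\lambda+n^{-\omega(1)}$. Finally, $2\lambda_t+\Delta^t\lambda\le(3\Delta)^{t+1}\lambda$.
\end{proof}

\subsection{Wrapping up: from ciphers to DNFs}
Fix an integer $a\ge1$, and put $N=n^2$, $t=\lceil2a/\gamma\rceil$ and $k=t+1$. In case I let $r=1$. In case II choose a constant $r$ so large that
\[
t(rkK)^{t-1}\cdot k(1-2^{-K})^r\le\tfrac12 .
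\]
Lemmas \ref{lem:base} and \ref{lem:comp} give a cipher with key length $kn$ and constant locality $W$. Its message length $\ell=\Delta^tkn$ satisfies $\ell\ge2N^a$ and $\ell=O(n^{\gamma t+1})$. Its leakage is
\[
\lambda=(3\Delta)^t(2n^{-\gamma})^{t+1}=O(n^{-\gamma}).
\]
In case I its error is $\eta=O(n^{-\gamma})$. In case II it is safe and has error $\frac12$.

Given a message $z$, encrypt it $R$ times independently, obtaining $(u^\rho,D^\rho)$ for $\rho\in[R]$. We now choose $R$, and turn the ciphertexts into points $x_1,\ldots,x_\ell$.

\emph{Case I.} Let $R$ be an odd constant larger than $2t+2/\gamma$. The function
\[
G_i(u^1,\ldots,u^R)=\sign\Big(\sum_\rho D_i^\rho(u^\rho)\Big)
\]
is an $RW$-decoder on $Rkn$ bits. Let $x_i=g(G_i)$, where lemma \ref{lem:dnf} is applied to a single decoder. The value of $G_i$ equals $z_i$ unless more than half of the $R$ copies fail at position $i$. This has probability at most $2^R\eta^{R/2}=o(1/\ell)$. So, with probability $1-o(1)$, the sample $(x_i,z_i)_{i\le\ell}$ is realized by a DNF with $q=2^{RW}$ terms. The constant $q$ depends only on $a$, $K$ and $\gamma$.

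\emph{Case II.} Let $R=\lceil2\log_2\ell\rceil$ and $x_i=g(D_i^1,\ldots,D_i^R)$. If $z_i=-1$, then by safety no copy outputs $1$. If $z_i=1$, then some copy outputs $1$, except with probability at most $2^{-R}\le\ell^{-2}$. So, with probability $1-o(1)$, the sample is realized by a DNF with $R2^W=O(\log N)$ terms.

In both cases the points have $O(n\log n)$ coordinates, and we pad them to length $N$. They are computed in polynomial time from the ciphertexts alone.

Suppose that an efficient algorithm learns DNFs with the stated number of terms from $N^a$ examples, and let $\ct$ be the test of lemma \ref{lem:test}. Let $\pi(z',z)$ be the probability that $\ct$ accepts when the points are generated from the message $z'$ and the labels are $z$. By the first part of lemma \ref{lem:test}, $\pi(z,z)\ge0.8-o(1)$, uniformly in $z$. By the second part, the average of $\pi(\one,z)$ over $z$ is $o(1)$. Hence, for each large $n\in\Lambda$, there is a $z$ with
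\[
\pi(z,z)-\pi(\one,z)\ge0.7 .
\]
Hardwire these labels and the best coins for $\ct$. We obtain a polynomial-size circuit that distinguishes $R$ encryptions of $z$ from $R$ encryptions of $\one$ with advantage at least $0.7$. But the hybrid argument bounds this advantage by $R\lambda+n^{-\omega(1)}=o(1)$. So there is no such learner.

Case I proves theorem \ref{thm:sys}. An efficient learner for $\dnf^{q(N)}$ uses at most $N^a$ examples for some $a$. If $q(N)=\omega(1)$, then for large $N$ it handles the constant number of terms that case I associates with this $a$. Together with corollary \ref{cor:xor}, this proves theorem \ref{thm:main}. If $q(N)=\omega(\log N)$, then it handles the $O(\log N)$ terms of case II, which proves theorem \ref{thm:K}. \qed

\section{Proof of theorem \ref{thm:unif}}
Here the formula is larger than the learner's sample, so no composition is needed. Suppose that $\dnf^{q(N)}$, with $q(N)=\omega(1)$, is efficiently learnable from $N^a$ examples. Let $\ct$ be the test of lemma \ref{lem:test}.

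Choose $K=2d+1$ with $d\ge2a$, and a rational $\epsilon>0$, such that $\sat_K(m)$ has no efficient refutation algorithm for $m=\lceil n^{d+\epsilon}\rceil$. Let $R$ be an odd constant with $\epsilon R/8>d+\epsilon$. Put $N=n^2$ and $\ell=\lfloor m/R\rfloor$, so that $\ell\ge2N^a$. On input $J$, proceed as follows.
\begin{enumerate}
\item If $J$ fails the check of lemma \ref{lem:xor}, return ``satisfiable''.
\item Shuffle the equations of $J^\oplus$, and form $\ell$ disjoint groups of $R$ equations each. Denote the $i$-th group by $(S_{i,\rho},b_{i,\rho})_{\rho\le R}$.
\item Draw $z\in\{\pm1\}^\ell$ uniformly, and define $RK$-decoders on $n$ bits by
\[
G_i(u)=\sign\Big(\sum_\rho z_ib_{i,\rho}\,\xor_K(u_{S_{i,\rho}})\Big).
\]
\item Run $\ct$ on the sample $(g(G_i),z_i)_{i\le\ell}$, with the points padded to length $N$. Return ``satisfiable'' if it accepts, and ``random'' otherwise.
\end{enumerate}

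Let $J$ be satisfied by $\psi$. If $J$ fails the check, the answer is correct. Otherwise, $\psi$ violates at most an $\eta=n^{-\epsilon/4}$ fraction of $J^\oplus$. After the shuffle, any $j$ given positions all hold violated equations with probability at most $\eta^j$. The probability that some group has a majority of violated equations is therefore at most $\ell2^R\eta^{R/2}=o(1)$. When there is no such group, $G_i(\psi)=z_i$ for all $i$. By lemma \ref{lem:dnf}, the sample is then realized by a DNF with $2^{RK}\le q(N)$ terms. So the answer is ``satisfiable'' with probability at least $0.8-o(1)\ge\frac34$.

Now let $J$ be random, and consider the algorithm with step 1 removed. Conditioned on $z$ and on the tuples $S_{i,\rho}$, the bits $z_ib_{i,\rho}$ are independent and uniform. The decoders are thus independent of $z$, and $\ct$ accepts with probability $o(1)$. Restoring step 1 adds $o(1)$ to the probability of answering ``satisfiable''. By Markov's inequality, on a $1-o(1)$ fraction of the formulas the answer is ``random'' with probability at least $\frac34$. This contradicts the choice of $K$ and $\epsilon$. \qed

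\section{Proof of lemma \ref{lem:core}}\label{sec:core}
Call a pair $(\cy,\cm)$ \emph{admissible} if $\cy$ is a distribution on $Y_n$, and $\cm$ is a distribution on $\Omega_n$ with $\|\cm-\cu_n\|_1\le2p$. The admissible pairs form a compact convex set. For an integer $c\ge1$, call $n$ \emph{$c$-good} if some admissible pair satisfies $\E_\cm C-\E_\cy C\le n^{-c}$ for all $\{0,1\}$-valued circuits $C$ of size at most $n^c$.

It is enough to show that for every $c$ there are infinitely many $c$-good $n$. We can then choose $n_1<n_2<\cdots$ such that $n_c$ is $c$-good, and take $\Lambda=\{n_1,n_2,\ldots\}$ with the corresponding pairs. Applying the bound to a circuit and to its negation gives the second claim of the lemma.

Suppose that $n$ is not $c$-good, and put $\zeta=n^{-c}$. By the minimax theorem, there is a distribution on circuits of size at most $n^c$ whose mean $\varphi:\Omega_n\to[0,1]$ satisfies
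\begin{equation}\label{eq:mm}
\E_\cm\varphi-\E_\cy\varphi>\zeta\qquad\text{for every admissible }(\cy,\cm).
\end{equation}
Let $\theta=\max_{J\in Y_n}\varphi(J)$ and $V=\{J\in\Omega_n:\varphi(J)>\theta+\zeta\}$.

We claim that $\cu_n(V)\ge p$. If not, let $\cm$ be uniform on $\Omega_n\setminus V$, and let $\cy$ be concentrated on a point of $Y_n$ where $\varphi=\theta$. This pair is admissible, as $\|\cm-\cu_n\|_1=2\,\cu_n(V)<2p$. It has $\E_\cm\varphi-\E_\cy\varphi\le\zeta$, contrary to (\ref{eq:mm}).

By Hoeffding's bound and a union bound over $\Omega_n$, there are $O(\zeta^{-2}\log(2|\Omega_n|))$ circuits of size at most $n^c$ whose average is within $\zeta/3$ of $\varphi$ on all of $\Omega_n$. Output ``random'' when this average exceeds $\theta+\zeta/2$. This happens on no member of $Y_n$ and on every member of $V$. We have obtained a $p$-refuter whose size, for fixed $c$, is polynomial in $n$. If only finitely many $n$ were $c$-good, such refuters would exist for all large $n$, against the hypothesis. \qed

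\section{Open questions}
\begin{enumerate}
\item Does assumption \ref{as:K}, or the assumption of \cite{DS16} with a slowly growing $f$, imply hardness for $\omega(1)$ terms? Our argument needs lemma \ref{lem:xor}, which at $n^{1+\epsilon}$ constraints applies only to $K=3$.
\item Do theorems \ref{thm:main} and \ref{thm:K} hold if hardness is assumed only for uniform algorithms?
\item Does Feige's original hypothesis, with $Cn$ constraints, imply that learning DNFs is hard? Lemma \ref{lem:comp} would then need logarithmically many levels, and decoding would no longer be local.
\item Do these assumptions imply hardness for decision trees, or for intersections of a constant number of halfspaces? Both classes were left open in \cite{DS16}. The first is now known to be hard under subexponential LWE \cite{Var26}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AOW15} S. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. FOCS 2015.
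\bibitem{ABW10} B. Applebaum, B. Barak and A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
\bibitem{ABCM25} B. Applebaum, D. Bui, G. Couteau and N. Melissaris. Structured-seed local pseudorandom generators and their applications. APPROX/RANDOM 2025.
\bibitem{DLS13} A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS 2013.
\bibitem{DLS14} A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC 2014.
\bibitem{DS16} A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT 2016. arXiv:1404.3378.
\bibitem{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
\bibitem{Fei02} U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
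\bibitem{FKO06} U. Feige, J. H. Kim and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. FOCS 2006.
\bibitem{FO07} U. Feige and E. Ofek. Easily refutable subformulas of large random 3CNF formulas. Theory of Computing, 2007.
\bibitem{GGM86} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. J. ACM, 1986.
\bibitem{Imp95} R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
\bibitem{KV94} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM, 1994.
\bibitem{MPR07} U. Maurer, K. Pietrzak and R. Renner. Indistinguishability amplification. CRYPTO 2007.
\bibitem{San20} R. Santhanam. Pseudorandomness and the minimum circuit size problem. ITCS 2020. ECCC TR19-155.
\bibitem{Sch08} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.
\bibitem{Tie24} S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024. arXiv:2402.15995.
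\bibitem{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem{Vad17} S. Vadhan. On learning vs.\ refutation. COLT 2017.
\bibitem{Val84} L. Valiant. A theory of the learnable. Communications of the ACM, 1984.
\bibitem{Var26} G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\end{thebibliography}

\end{document}
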